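\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\pn}{\|\bm{\theta}\|_{\mathcal{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the generalization bound for\\ gradient-enhanced neural network approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the a posteriori generalization bound of Feng and Zeng for two-layer ReLU networks trained on function values and gradients. More precisely, one Gaussian projection reduces the gradient loss of a network to the activation pattern of a single neuron, and this pattern is controlled by Helly's theorem and a leave-one-out count. No vector contraction inequality, VC theory or covering number is needed. The original proof treats the derivative of ReLU as a Lipschitz function, and ours does not. We obtain the stated constants for every sample size and width, and lower the factor $d$ in the bound to $\sqrt{2d}$.
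\end{abstract}

\section{Introduction}
In many problems of function approximation and uncertainty quantification, gradients of the target are available together with its values, and a neural network can be fitted to both \cite{sobolev,FZ}. For function values alone, E, Ma and Wu \cite{EMW} bounded the generalization gap of a two-layer network in terms of its path norm $\pn$. The main theorem of Feng and Zeng \cite[Theorem 3.4]{FZ} extends this to the gradient-enhanced risk. For $n$ samples in dimension $d$, its first term has order $d\pn\sqrt{\ln(2d)/n}$, whatever the width.

The proof in \cite{FZ} applies Maurer's vector contraction inequality \cite{maurer}, reduces the resulting doubly indexed process to a scalar one, and removes the derivative $\sigma'$ of the activation by a further contraction. The last step fails for ReLU, since $\sigma'$ is a step function (see Section \ref{sec:examples}). What is needed in its place is a uniform law of large numbers for halfspaces, with no factor $\sqrt{\ln n}$. The standard way to obtain one goes through the VC dimension of halfspaces, Sauer's lemma, a packing bound and the entropy integral \cite{dudley,haussler}, after which the constants remain to be checked. This repaired argument is the simplest earlier route known to us.

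In this work we replace the whole treatment of the gradient term. The contributions are the following.
\begin{itemize}
\item We dispense with vector contraction. After projection on one Gaussian vector, the estimate splits into the path norm, a Gaussian maximum and a supremum over one neuron; see \eqref{eq:factor}.
\item We bound that supremum directly. The shortest vector satisfying a list of linear constraints is determined by $d$ of them, and this one fact does the work of the VC dimension, Sauer's lemma and the packing bound.
\item We obtain the theorem for ReLU in a stronger form, with $2\sqrt d$ in place of $\sqrt2\,d$ and with half the confidence term.
\end{itemize}
Three textbook results are quoted: the scalar contraction lemma and the Rademacher generalization bound, both of which \cite{FZ} also uses, and Helly's theorem.

We remark that the ingredients have earlier sources. The estimate for function values and the final union bound are those of \cite{EMW,FZ}. Lemma \ref{lem:finite} is a case of the selection bound of Russo and Zou \cite{RZ}. The Gaussian formula for the Euclidean norm is classical and also appears in \cite{maurer}, where each sample point receives its own random vector. Lemma \ref{lem:neuron} is classical up to its constant \cite{dudley}, and its proof here is a form of chaining. Chaining with information bounds appears in \cite{AAV}, and a recent telescoping argument for a Rademacher maximizer in \cite{zou}. The leave-one-out analysis of the shortest separating vector is due to Vapnik and Chervonenkis \cite{VC}; see also \cite{BHMZ,GW}. We have not seen these vectors used as the links of the chain. Other estimates involving network derivatives, based on covering numbers or VC-type dimensions, are given in \cite{LS,LLW,XLH,YYX}.

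Section 2 fixes the setting and recalls the bound of \cite{FZ}. Section 3 contains the whole proof. Section 4 collects examples and extensions, and Section 5 concludes.

\section{Preliminaries}
\subsection{Problem setup}
Let $\bx_1,\dots,\bx_n$ be independent copies of a random vector $\bx$, and let $y_i=f^*(\bx_i)$ and $\bm y_i'=\nabla f^*(\bx_i)$ for a target function $f^*$. A two-layer network with parameters $\bth=\{(a_k,\bw_k)\}_{k=1}^m$, its gradient and its path norm are
\[
f(\bx;\bth)=\sum_{k=1}^m a_k\sigma(\ip{\bw_k}{\bx}),\qquad
\nabla f(\bx;\bth)=\sum_{k=1}^m a_k\sigma'(\ip{\bw_k}{\bx})\bw_k,\qquad
\pn=\sum_{k=1}^m|a_k|\|\bw_k\|_1 .
\]
With the truncation $Tt=\max\{\min\{t,1\},0\}$, the two losses are
\begin{equation}\label{eq:loss}
\ell_{\bth}(\bx)=\tfrac12\big(Tf(\bx;\bth)-f^*(\bx)\big)^2,\qquad
\tilde\ell_{\bth}(\bx)=\big\|\nabla f(\bx;\bth)-\nabla f^*(\bx)\big\|_2 .
\end{equation}
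Write $L(\bth),L'(\bth)$ for their expectations and $L_n(\bth),L_n'(\bth)$ for their sample means. For a weight $\beta\ge0$, the generalization gap is
\[
\Delta(\bth)=\Big|L(\bth)+\beta L'(\bth)-\big(L_n(\bth)+\beta L_n'(\bth)\big)\Big|.
\]
The losses \eqref{eq:loss} are the ones used in the proofs of \cite{FZ}. The definitions printed there square the summands of $L_n'$, though not the integrand of $L'$, and write $f$ for $Tf$. Section \ref{sec:examples} shows that the theorem is false if one keeps that square or differentiates $Tf$.

\begin{assumption}\label{ass}
We work under the following conditions.
\begin{itemize}
\item The vector $\bx$ lies in $[-1,1]^d$, and on this cube $0\le f^*\le1$ and $\|\nabla f^*\|_2\le D$.
\item The activation is $\sigma(t)=\max\{t,0\}$, with $\sigma'(t)=1$ for $t>0$ and $\sigma'(t)=0$ otherwise.
\item The dimension satisfies $\ln(2d)\ge1$, that is, $d\ge2$.
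\end{itemize}
\end{assumption}
Other activations and other values of $\sigma'(0)$ are covered in Section \ref{sec:ext}. Probability spaces are taken complete, so that suprema over $\bth$ are measurable.

\subsection{The bound of Feng and Zeng}
Put $\rho=\pn+1$ and $c=\sum_{k\ge1}k^{-2}$. Theorem 3.4 of \cite{FZ} asserts that, with probability at least $1-\delta$, every two-layer network satisfies
\begin{equation}\label{eq:FZ}
\Delta(\bth)\le4\big(1+\sqrt2\beta d\big)\rho\sqrt{\frac{2\ln(2d)}{n}}
+\Big(\frac12+\beta(\rho+D)\Big)\sqrt{\frac{2\ln(2c\rho^2/\delta)}{n}} .
\end{equation}

\section{Error estimates for gradient-enhanced networks}
Throughout, $\bxi=(\xi_1,\dots,\xi_n)$ is a vector of independent uniform signs, independent of the sample. We first state the three results that we quote.

\begin{lemma}[\textbf{Contraction}, Lemma 26.9 of \cite{SB}]\label{lem:contr}
If $A\subset\R^n$ is bounded and $\phi_1,\dots,\phi_n:\R\to\R$ are $1$-Lipschitz, then
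$\E\sup_{\bm a\in A}\sum_i\xi_i\phi_i(a_i)\le\E\sup_{\bm a\in A}\sum_i\xi_ia_i$.
\end{lemma}

\begin{lemma}[\textbf{Rademacher bound}, Theorem 3.3 of \cite{MRT}]\label{lem:gen}
Let $\mathcal G$ be a class of functions with values in $[0,B]$. With probability at least $1-\delta$,
\[
\sup_{\psi\in\mathcal G}\Big|\E\psi(\bx)-\frac1n\sum_i\psi(\bx_i)\Big|
\le\frac2n\,\E\sup_{\psi\in\mathcal G}\sum_i\xi_i\psi(\bx_i)+B\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
\end{lemma}
This is the one-sided statement of \cite{MRT} applied to $\psi/B$ and to $1-\psi/B$, each with $\delta/2$.

\begin{lemma}[\textbf{Helly}, Theorem 1.3.2 of \cite{matousek}]\label{lem:helly}
If a finite list of at least $d+1$ convex sets in $\R^d$ has no common point, then some $d+1$ of them have no common point.
\end{lemma}

\subsection{The activation pattern of one neuron}
We need the finite class lemma with a mean square norm in place of the largest norm.

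\begin{lemma}\label{lem:finite}
If $\bz\in\R^n$ is a function of $\bxi$ taking at most $N$ values, then
\[
\E|\ip{\bxi}{\bz}|\le\sqrt{2\ln(2N)\,\E\|\bz\|_2^2}.
\]
The same holds with a standard Gaussian vector in place of $\bxi$.
\end{lemma}
\begin{proof}
Changing signs, we may assume that $\ip{\bxi}{\bz}\ge0$ and that $\bz$ takes at most $2N$ values. Let $\bv\ne0$ be a value of probability $q_{\bv}>0$, and let $\mu_{\bv}=\E[\ip{\bxi}{\bv}\mid\bz=\bv]$. By Jensen's inequality,
$q_{\bv}e^{\lambda\mu_{\bv}}\le\E e^{\lambda\ip{\bxi}{\bv}}\le e^{\lambda^2\|\bv\|_2^2/2}$.
The choice $\lambda=\mu_{\bv}/\|\bv\|_2^2$ gives $\mu_{\bv}\le\|\bv\|_2\sqrt{2\ln(1/q_{\bv})}$. Now average over $\bv$, and use Cauchy--Schwarz and $\sum_{\bv}q_{\bv}\ln(1/q_{\bv})\le\ln(2N)$.
\end{proof}

Selecting a coordinate of largest absolute value, so that $N=d$, we get for fixed $\bx_i\in[-1,1]^d$ and a standard Gaussian vector $\bg\in\R^d$
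\begin{equation}\label{eq:max}
\E\Big\|\sum_i\xi_i\bx_i\Big\|_\infty\le\sqrt{2n\ln(2d)},\qquad \E\|\bg\|_\infty\le\sqrt{2\ln(2d)} .
\end{equation}

\begin{lemma}\label{lem:neuron}
Fix $\bx_1,\dots,\bx_n\in\R^d$ with $d\ge2$, and let $\bh(\bw)=\big(\sigma'(\ip{\bw}{\bx_i})\big)_{i=1}^n\in\{0,1\}^n$. Then
\[
\E\max_{\bw\in\R^d}|\ip{\bxi}{\bh(\bw)}|\le3\sqrt{dn}.
\]
\end{lemma}
\begin{proof}
For each $\bxi$ choose a maximizing pattern $\bh^*=\bh(\bw^*)$. We recover it from randomly chosen coordinates. Let
\[
C_i=\{\bw:\ip{\bw}{\bx_i}\ge1\}\ \text{ if }h_i^*=1,\qquad
C_i=\{\bw:\ip{\bw}{\bx_i}\le0\}\ \text{ if }h_i^*=0 .
\]
A large multiple of $\bw^*$ lies in every $C_i$, and $\bw\in C_i$ implies $h_i(\bw)=h_i^*$. Draw indices $i_1,i_2,\dots$ uniformly from $\{1,\dots,n\}$, independently of each other and of $\bxi$. Let $\bv_r$ be the unique point of least Euclidean norm in $C_{i_1}\cap\dots\cap C_{i_r}$.

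For $r\ge d$, \emph{the point $\bv_r$ is already the least-norm point in the intersection of some $d$ of these $r$ sets}. Indeed, the $r$ sets and the open ball $\{\|\bw\|_2<\|\bv_r\|_2\}$ have no common point. By Lemma \ref{lem:helly} some $d+1$ of them have none, and the ball must be among these. This has two consequences.
\begin{itemize}
\item[(a)] \emph{Few values.} Fix the indices. Each $C_i$ has two possible forms, so $\bv_r$ takes at most $2^d\binom rd\le(2er/d)^d$ values as $\bxi$ varies. Moreover, $\bv_r$ determines $h^*_{i_1},\dots,h^*_{i_r}$, and hence $\bv_1,\dots,\bv_{r-1}$.
\item[(b)] \emph{Few errors.} Fix $\bxi$. Of the $r+1$ ways to delete one set from $C_{i_1},\dots,C_{i_{r+1}}$, at most $d$ move the least-norm point. By exchangeability, $\mathbb P(\bv_r\ne\bv_{r+1})\le d/(r+1)$. If $\bh(\bv_r)$ and $\bh^*$ differ at the fresh index $i_{r+1}$, then $\bv_r\ne\bv_{r+1}$. Therefore $\E\|\bh(\bv_r)-\bh^*\|_2^2\le nd/r$.
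\end{itemize}
Put $\bp_0=(\frac12,\dots,\frac12)$, and for $j\ge1$ put $\bp_j=\bh(\bv_{256^jd})$ and $\bz_j=\bp_j-\bp_{j-1}$. Almost surely every index is eventually drawn, so $\bh^*=\bp_0+\sum_{j\ge1}\bz_j$.

By (a), for fixed indices $\bz_j$ takes at most $N_j=(2e\cdot256^j)^d$ values, and $\ln(2N_j)\le8dj$ because $1024<e^7$. We have $\|\bz_1\|_2^2=n/4$. For $j\ge2$, (b) and the triangle inequality for the Hamming distance give $\E\|\bz_j\|_2^2\le2n\cdot256^{1-j}$. Apply Lemma \ref{lem:finite} for fixed indices, and average over them with Jensen's inequality:
\[
\E|\ip{\bxi}{\bh^*}|\le\frac{\sqrt n}2+\sum_{j\ge1}4\sqrt{dj\,\E\|\bz_j\|_2^2}
\le\Big(\frac1{2\sqrt2}+2+4\sum_{j\ge2}j\,16^{1-j}\Big)\sqrt{dn}\le3\sqrt{dn}.
\]
Here we used $\sqrt{2j}\le j$ for $j\ge2$, and $\sum_{j\ge2}j\,16^{1-j}=31/225$.
\end{proof}

\subsection{A posteriori error estimation}
We can now prove the main result.

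\begin{thm}[\textbf{A posteriori generalization bound}]\label{thm:main}
Let Assumption \ref{ass} hold, and let $\beta\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, every two-layer network, of any width, satisfies
\begin{equation}\label{eq:main}
\Delta(\bth)\le4\big(1+2\beta\sqrt d\big)\rho\sqrt{\frac{2\ln(2d)}{n}}
+\Big(\frac12+\beta(\rho+D)\Big)\sqrt{\frac{\ln(2c\rho^2/\delta)}{2n}},
\end{equation}
where $\rho=\pn+1$. Since $2\sqrt d\le\sqrt2\,d$ for $d\ge2$, this implies \eqref{eq:FZ}.
\end{thm}
\begin{proof}
Fix the sample and $Q>0$. Suprema over $\bth$ are taken over $\pn\le Q$.

\emph{Gradients.} For every $\bg\in\R^d$,
\begin{equation}\label{eq:factor}
\sum_i\xi_i\ip{\bg}{\nabla f(\bx_i;\bth)}=\sum_ka_k\ip{\bg}{\bw_k}\ip{\bxi}{\bh(\bw_k)}
\le Q\,\|\bg\|_\infty\max_{\bw}|\ip{\bxi}{\bh(\bw)}| .
\end{equation}
Let $\bg$ be standard Gaussian and independent of $\bxi$, so that $\|\bv\|_2=\sqrt{\pi/2}\,\E_{\bg}|\ip{\bg}{\bv}|$ for all $\bv\in\R^d$. Move $\E_{\bg}$ outside the supremum, and for fixed $\bg$ apply Lemma \ref{lem:contr} with $\phi_i(t)=|t-\ip{\bg}{\bm y_i'}|$. Together with \eqref{eq:factor}, \eqref{eq:max}, Lemma \ref{lem:neuron} and $3\sqrt{\pi/2}<4$, this gives
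\begin{equation}\label{eq:grad}
\E_{\bxi}\sup_{\bth}\sum_i\xi_i\tilde\ell_{\bth}(\bx_i)
\le\sqrt{\frac\pi2}\;\E_{\bg}\E_{\bxi}\sup_{\bth}\sum_i\xi_i\ip{\bg}{\nabla f(\bx_i;\bth)}
\le4\sqrt d\,Q\sqrt{2n\ln(2d)} .
\end{equation}

\emph{Values.} The maps $t\mapsto\frac12(Tt-y_i)^2$ are $1$-Lipschitz. By Lemma \ref{lem:contr} and the homogeneity of $\sigma$,
\begin{equation}\label{eq:val}
\E_{\bxi}\sup_{\bth}\sum_i\xi_i\ell_{\bth}(\bx_i)
\le Q\,\E_{\bxi}\sup_{\|\bw\|_1\le1}\Big|\sum_i\xi_i\sigma(\ip{\bw}{\bx_i})\Big|
\le2Q\sqrt{2n\ln(2d)} .
\end{equation}
For the last step, note that the sum vanishes at $\bw=0$ and that $\bxi$ is symmetric, so dropping the absolute value costs at most a factor $2$. Lemma \ref{lem:contr} then removes $\sigma$, and \eqref{eq:max} applies.

\emph{Union bound.} Since $\|\nabla f(\bx;\bth)\|_2\le Q$, the loss $\ell_{\bth}+\beta\tilde\ell_{\bth}$ takes values in $[0,\frac12+\beta(Q+D)]$. By Lemma \ref{lem:gen}, \eqref{eq:grad} and \eqref{eq:val}, with probability at least $1-\delta$,
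\[
\sup_{\bth}\Delta(\bth)\le4\big(1+2\beta\sqrt d\big)Q\sqrt{\frac{2\ln(2d)}{n}}
+\Big(\frac12+\beta(Q+D)\Big)\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
Use this for $Q=1,2,\dots$ with $\delta/(cQ^2)$ in place of $\delta$. The failure probabilities sum to at most $\delta$. For a given $\bth$, the integer $Q=\lfloor\rho\rfloor$ satisfies $\pn\le Q\le\rho$, and \eqref{eq:main} follows.
\end{proof}

The last display also implies the bound for a fixed radius, \cite[Theorem 3.3]{FZ}.

\section{Examples and extensions}
Nothing in this section is used in the proof above.

\subsection{Examples}\label{sec:examples}
\paragraph{Contraction cannot remove $\sigma'$.}
The last step in the proof of \cite[Lemma 3.7]{FZ} amounts to $\E\sup_{\|\bw\|_1\le1}\ip{\bxi}{\bh(\bw)}\le\sqrt{2n\ln(2d)}$. Let $n=d=64$ and let the $\bx_i$ be the standard basis vectors $\bm e_i$. Then every pattern occurs, so the left side is $32$, while the right side is less than $25$.

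Nor can halfspaces be avoided. For $f^*=0$ and one neuron with $a=\|\bw\|_2=1$, the numbers $L'$ and $L_n'$ are the probability and the empirical frequency of $\{\ip{\bw}{\bx}>0\}$. Hence \eqref{eq:FZ}, as $\beta\to\infty$, contains a uniform law for these halfspaces at the rate $n^{-1/2}$.

\paragraph{The two gradient risks must use the same loss.}
Take $\beta=1$, $f^*(\bx)=(1+x_1)/2$ and the zero network. If only the summands of $L_n'$ are squared, then $L'=1/2$ and $L_n'=1/4$ for all $n$. The gap tends to $1/4$, whereas the right side of \eqref{eq:FZ} tends to $0$.

\paragraph{The gradient must be taken before truncation.}
Take $\beta=1$, $f^*=0$ and $\bx=(t,1,0)$ with $t$ uniform on $[-1,1]$. Every continuous piecewise linear function of $t$ is realized by a network $u$ in the first two coordinates. Given the sample, choose $u$ positive at the sample points and negative outside a set of probability $1/10$. For small $\varepsilon>0$, the network
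\[
f=\sigma(x_2+x_3)-\sigma(x_2)+\varepsilon u
\]
has path norm at most $4$ and equals $x_3+\varepsilon u$ near the support of $\bx$. With $\nabla(Tf)$ in the loss we would have $L_n'\ge1$ and $L'\le4/10$, while $L,L_n\to0$ as $\varepsilon\to0$. The gap would exceed $1/2$ for every $n$.

\paragraph{The power of $d$ is optimal.}
Take $\beta=1$, $f^*=0$, $d=2n+1$ and $\bx$ uniform on $\{\bm e_1,\dots,\bm e_{2n}\}$. Consider one neuron with $a=1$ and $\bw=\bm e_d+\frac1{2n}\sum\bm e_j$, where the sum runs over the support points missing from the sample. Then $\pn\le2$, $L_n=L_n'=0$ and $L'\ge1/2$. So $\sqrt d$ in \eqref{eq:main} cannot be replaced by a smaller power of $d$.

\subsection{Other activations and losses}\label{sec:ext}
Theorem \ref{thm:main} holds for every choice of $\sigma'(0)\in[0,1]$. If $\sigma'(0)=1$, the patterns are the complements of those in Lemma \ref{lem:neuron}. The complement of $\bp_0+\sum_j\bz_j$ is $\bp_0-\sum_j\bz_j$, so the same estimate applies. Intermediate values follow by convexity.

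The theorem also holds for $\sigma(t)=\alpha t+\gamma\max\{t,0\}$ with $|\alpha|+|\gamma|\le1$. Such a function is positively homogeneous and $1$-Lipschitz, and the expectation in Lemma \ref{lem:neuron} is at most $|\alpha|\sqrt n+3|\gamma|\sqrt{dn}\le3\sqrt{dn}$. A positively homogeneous function with Lipschitz derivative is linear. Thus this family contains, besides ReLU and leaky ReLU, every activation that literally satisfies \cite[Assumption 2.1]{FZ} with the unit constants used there.

Finally, suppose that $\tilde\ell_{\bth}^{\,2}$ is used in both $L'$ and $L_n'$. The square is $2(Q+D)$-Lipschitz on $[0,Q+D]$, so one more use of Lemma \ref{lem:contr} gives \eqref{eq:main} with $2\beta(\rho+D)$ in place of $\beta$ on the right side.

\section{Conclusion}
We have proved the generalization bound of Feng and Zeng for ReLU networks, with constants no larger than the stated ones and with the optimal power of the dimension. The gradient term needs two observations: a common Gaussian projection reduces the network to one neuron, and the activation pattern of a neuron is recovered, up to a small error, from $d$ points of a random subsample. The factorization \eqref{eq:factor} relies on there being one hidden layer, and we make no claim about deeper networks.

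\end{document}
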